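\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{alg}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\srf}{\mathrm{SRF}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\dirac}{\boldsymbol{\delta}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\wn}[1]{\left\|#1\right\|_{*}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\score}{sc}

\begin{document}

\title{On the accuracy of Prony's method for super-resolution at arbitrary bandwidth}
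\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Katz, Diab and Batenkov proved that Prony's method (PM), applied to exactly $2n$ samples of an exponential sum with $n$ clustered nodes, attains the min-max error as the separation tends to zero. We remove the restriction on the bandwidth. Given any even number $N\ge 2n$ of samples, we run PM of order $N/2$, with no rank truncation, least squares or decimation. We show that, with any prescribed probability, it recovers each node and each amplitude at the min-max rate in both $N$ and the super-resolution factor $\srf$. Under complex white Gaussian noise of variance $\sigma^2$, the errors in a cluster of $\ell$ nodes are $O(\sigma N^{-3/2}\srf^{2\ell-2})$ and $O(\sigma N^{-1/2}\srf^{2\ell-1})$. Under arbitrary noise bounded by $\epsilon$, they are $O(\epsilon N^{-1}\srf^{2\ell-2})$ and $O(\epsilon\,\srf^{2\ell-1})$, once an explicit random perturbation is added to the data. Without randomness this is false for every $N>2n$. The node geometry is arbitrary, the constants depend only on the local density of the nodes, and every cluster has its own noise threshold. A computable score separates the true nodes from the spurious ones. The main tool is a resolvent estimate for the noisy Hankel pencil which is uniform in the signal.
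\end{abstract}

\keywords{Prony's method; super-resolution; exponential analysis; Pad\'e approximation; random Hankel pencils}

\maketitle

\section{Introduction}

We study the recovery of the distinct nodes $x_j$ and the amplitudes $\alpha_j$ of an exponential sum
\begin{equation}\label{eq:model}
m_k=\sum_{j=1}^n\alpha_jx_j^k,\qquad |x_j|=1,\quad \alpha_j\in\CC\setminus\{0\},
\end{equation}
from $N$ perturbed values $\tilde m_k=m_k+e_k$, $k=0,\dots,N-1$. The $m_k$ are Fourier coefficients of the measure $\mu=\sum_j\alpha_j\dirac_{x_j}$, so $N$ is the bandwidth. One speaks of super-resolution (SR) when some nodes are much closer together than the Rayleigh length $1/N$. Suppose that $\ell\geq2$ nodes with amplitudes of order one form a cluster with spacing $\delta$, and put $\srf=(N\delta)^{-1}$. For $|e_k|\le\epsilon\lesssim\srf^{1-2\ell}$, Batenkov, Goldman and Yomdin \cite{BGY} showed that the min-max errors in the cluster are of order
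\begin{equation}\label{eq:minmax}
\srf^{2\ell-2}\,\frac{\epsilon}{N}\quad\text{for the nodes},\qquad \srf^{2\ell-1}\,\epsilon\quad\text{for the amplitudes}.
\end{equation}

Prony's method (PM) \cite{Prony} fits $M$ exponentials exactly to $2M$ numbers. Katz, Diab and Batenkov \cite[Theorems 2 and 3]{KDB} proved that for $M=n$ and $N=2n$ it attains \eqref{eq:minmax} in every cluster as $\delta\to0$, provided $\epsilon\lesssim\delta^{2\ell_*-1}$, where $\ell_*$ is the size of the largest cluster. In their theorems $n$ is known and $N$ is a constant, so the gain from a larger bandwidth is not captured. They also record the common view that PM cannot profit from further samples.

\subsection{Main contributions}
We show that it can. We take all $N=2M$ samples and run PM of order $M$, however large $M$ is compared with $n$. The method then interpolates the noise exactly and returns $M-n$ spurious nodes. Nevertheless, if the noise has a random component, the remaining $n$ nodes and their amplitudes are optimally accurate. The random component may be white Gaussian measurement noise, or it may be added by the user on top of arbitrary bounded noise. Theorems \ref{thm:nodes} and \ref{thm:amplitudes} extend the main results of \cite{KDB} in the following respects.
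\begin{enumerate}
\item The rates \eqref{eq:minmax} hold for every even $N\ge2n$, with constants independent of $N$. For Gaussian noise they hold with $\epsilon=\sigma/\sqrt N$, with no logarithmic factor.
\item No cluster structure is assumed. The constants depend on the local density of the nodes and not on $n$, which may be proportional to $N$.
\item The noise conditions are local. The bound for a node involves no amplitude but its own, and a cluster is recovered optimally even if other clusters are lost in the noise.
\item The number $n$ need not be known. Theorem \ref{thm:selection} identifies the true nodes by a score computed from the output.
\end{enumerate}
The guarantees are probabilistic, with polynomial tails. For PM both features are unavoidable (Proposition \ref{prop:worst} and Remark \ref{rem:tail}). When $M=n$ the randomness can be dropped, and we recover the theorems of \cite{KDB} (Proposition \ref{prop:square}). All statements concern exact arithmetic, and we have not optimized the constants.

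\subsection{Towards optimal SR}
Earlier approaches to large bandwidth modify PM or replace it. The decimated Prony method \cite{DPM} is proved to attain \eqref{eq:minmax} when all nodes form one cluster, under a genericity assumption. For several clusters its optimality is conjectured in \cite{KDB}, and there is numerical evidence for it and for a variant \cite{DPM,Diab}. We do not analyze that algorithm. For ESPRIT with $n$ known, Huang and Liu \cite[Theorem 2.1]{HL}, improving on \cite{LLF}, bound the largest node error by a multiple of $\srf^{2\ell_*-2}\|\mathcal H(e)\|_2/N$, where $\mathcal H(e)$ is the Hankel matrix of the noise. When $|e_k|\le\epsilon$ this norm can be of order $N\epsilon$, and their bound is then $N$ times larger than the one proved here. For separated nodes, the rate $N^{-3/2}$ under random noise is known, up to logarithms, for ESPRIT \cite{DELZ} and for Gradient-MUSIC \cite{FLL}.

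The idea of overestimating the order of PM and then discarding components is due to Kumaresan, Tufts and Scharf \cite{KTS}, who supported it by experiments. In Pad\'e approximation the spurious nodes are known as Froissart doublets; see \cite{GP,BP}. Barone \cite{Barone} proposed perturbing the data randomly in this setting. Segman, Sadka and Talmon \cite{SST} classify the eigenvalues of an oversized matrix pencil by a score different from ours. They show that a high enough score forces an eigenvalue to lie near a true node, but not that every true node is found. We know of no earlier proof that PM of order greater than $n$ attains \eqref{eq:minmax}.

Our proof borrows two tools. One is the a priori resolvent bound of Aizenman and Molchanov \cite{AM} from the theory of Anderson localization, which we adapt to complex symmetric matrices. The other is the construction of localized interpolating polynomials, as in \cite{CFG,MC,LL}. Both are proved below in the form we need.

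\subsection{Organization of the paper}
Section \ref{sec:setup} fixes the model and the algorithm, and shows why a worst-case analysis must fail. Section \ref{sec:main} states the results. Section \ref{sec:prelim} contains the key estimate, from which the three main theorems are derived in Sections \ref{sec:nodes}, \ref{sec:amplitudes} and \ref{sec:selection}. Auxiliary proofs are in the appendices.

\subsection{Notation}
Throughout, $N=2M$ with $M\ge n\geq1$, and $\X=\{x_1,\dots,x_n\}$. We write $\UU$ for the set of $N$-th roots of unity, and sums over $\omega$ run over $\UU$. The symbols $\lesssim,\gtrsim,\asymp$ and the letters $C,c$ involve positive constants that depend only on the parameters $\ell$ and $A$ of Definitions \ref{def:regular} and \ref{def:noise}. We put $\br z=1+N|z|$. Distinct points of $\UU$ are at least $4/N$ apart, and a disc of radius $s/N$ contains $O(1+s)$ of them. Hence
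\begin{equation}\label{eq:sum}
\sum_{\omega}\br{\omega-w}^{-3/2}\lesssim1\qquad\text{for all }w\in\CC .
\end{equation}

\section{Super-resolution and Prony's method}\label{sec:setup}

\subsection{Optimal super-resolution}
We measure the local density of the nodes by a form of Rayleigh regularity, cf.\ \cite{Donoho,MC}.

\begin{defn}[Regular configuration]\label{def:regular}
The set $\X$ is \emph{$\ell$-regular} if it can be partitioned into at most $\ell$ classes such that distinct points of the same class are at distance at least $500\ell/N$.
\end{defn}

Every set of $n$ nodes is $n$-regular, so this is no restriction if constants may depend on $n$, as they do in \cite{KDB}. A union of any number of clusters, each of size at most $\ell$ and at mutual distances at least $500\ell/N$, is $\ell$-regular. We often use the fact that a disc of radius $100/N$ contains at most $\ell$ points of an $\ell$-regular set.

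We describe the noise by its discrete Fourier coefficients:
\begin{equation}\label{eq:dft}
e_k=\sum_\omega\xi_\omega\,\omega^k,\qquad \xi_\omega=\frac1N\sum_{k=0}^{N-1}e_k\,\omega^{-k}.
\end{equation}

\begin{defn}[Random noise of level $\epsilon$]\label{def:noise}
The noise is \emph{random of level $\epsilon>0$} if the variables $\xi_\omega/\epsilon$, $\omega\in\UU$, are independent and each has a density on $\CC$ bounded by $\zeta\mapsto Ae^{-|\zeta|}$.
\end{defn}

The variables need not be centered or identically distributed. There are two main examples, both with $A=3$.
\begin{itemize}
\item[(G)] \emph{Gaussian noise.} The $e_k$ are independent circular complex Gaussians of variance $\sigma^2$. Then the $\xi_\omega$ are independent circular Gaussians of variance $\sigma^2/N$, and the level is $\epsilon=\sigma/\sqrt N$.
\item[(B)] \emph{Bounded noise.} We are given $m_k+b_k$, where the $b_k$ are arbitrary fixed numbers with $|b_k|\le\epsilon$, and $\epsilon$ is known. We draw $u_\omega$, $\omega\in\UU$, independently and uniformly from the unit disc, and put
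\[
\tilde m_k=m_k+b_k+\epsilon\sum_\omega u_\omega\,\omega^k .
\]
By \eqref{eq:dft}, $\xi_\omega/\epsilon$ is uniform on a unit disc whose center has modulus at most $1$. The level is $\epsilon$, and $\max_\omega|\xi_\omega|\le2\epsilon$.
\end{itemize}

In both examples \eqref{eq:minmax} is a lower bound for all estimators, including randomized ones. This follows from a known type of construction \cite{BGY,LZ}, which we recall in Appendix \ref{app:lower}.

\begin{prop}\label{prop:lower}
Let $2\le\ell\le M$, $0<\delta\le1/N$, $\srf=(N\delta)^{-1}$ and $0<\epsilon\le\srf^{1-2\ell}$. There are two measures, each with $\ell$ nodes at mutual distances between $\delta$ and $2\ell\delta$ and with amplitudes $\asymp1$, whose corresponding nodes differ by $\gtrsim\srf^{2\ell-2}\epsilon/N$ and whose last amplitudes differ by $\gtrsim\srf^{2\ell-1}\epsilon$, while their moments $m_0,\dots,m_{N-1}$ differ by at most $\epsilon$. In model {\rm(G)}, and in model {\rm(B)} for suitable $b_k$, every test between them errs with probability at least $1/8$ on one of the two.
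\end{prop}

Further clusters can be added to both measures. For an isolated node, the lower bounds $\epsilon/N$ and $\epsilon$ follow by moving the node or changing its amplitude. At $\epsilon=\srf^{1-2\ell}$ the node error is comparable to $\delta$, so this is also the order of the optimal noise threshold.

\subsection{Prony's method}

\begin{alg}[Prony's method of order $M$]\label{alg:prony}
The input is $\tilde m_0,\dots,\tilde m_{2M-1}$.
\begin{enumerate}
\item Solve the Hankel system $\sum_{b=0}^{M-1}\tilde m_{a+b}\,q_b=-\tilde m_{a+M}$, $a=0,\dots,M-1$.
\item Find the roots $z_1,\dots,z_M$ of $q(z)=z^M+\sum_{b=0}^{M-1}q_bz^b$.
\item Solve the Vandermonde system $\sum_{i=1}^M\beta_iz_i^k=\tilde m_k$, $k=0,\dots,M-1$.
\end{enumerate}
The output is the list of pairs $(z_i,\beta_i)$.
\end{alg}

For each $j$, let $(\tilde x_j,\tilde\alpha_j)$ be the output pair whose node is nearest to $x_j$, with ties broken by a fixed rule.

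By \eqref{eq:dft}, the data are the exact moments of the complex measure
\[
\nu=\sum_{j=1}^n\alpha_j\dirac_{x_j}+\sum_\omega\xi_\omega\dirac_\omega .
\]
Suppose that the Hankel matrix is invertible and the roots are simple. Step 1 says that
\begin{equation}\label{eq:orth}
\int qf\,d\nu=0\qquad\text{for all polynomials $f$ with }\deg f\le M-1 .
\end{equation}
The sequences $\tilde m_k$ and $\sum_i\beta_iz_i^k$ agree for $k<M$ and satisfy the same recurrence up to $k=N-1$. Therefore
\begin{equation}\label{eq:quad}
\int f\,d\nu=\sum_{i=1}^M\beta_if(z_i)\qquad\text{for all polynomials $f$ with }\deg f\le N-1 .
\end{equation}
In particular no $\beta_i$ vanishes, since the Hankel matrix has rank $M$.

Under Definition \ref{def:noise} these suppositions hold almost surely. Indeed, the data have a density on $\CC^N$, and the Hankel determinant and the discriminant of $q$ are rational functions of the data which are nonzero at the moments of any measure with $M$ atoms. Also, almost surely no root lies on a given circle. The exceptional data lie in the image of a null set under the polynomial map $(z_i,\beta_i)_{i\le M}\mapsto(\sum_i\beta_iz_i^k)_{k<N}$ of $\CC^N$ to itself.

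\subsection{(Apparent) instability of Prony's method of high order}
In the worst case, even one spare node destroys the linear dependence of the error on the noise.

\begin{prop}\label{prop:worst}
Let $M>n$ and fix $\mu$. For every sufficiently small $\epsilon>0$ there is a perturbation with $|e_k|\le\epsilon$ for which Algorithm \ref{alg:prony} is well defined and
$|\tilde x_1-x_1|\ge\frac1{2N}\sqrt{\epsilon/|\alpha_1|}$.
\end{prop}

\begin{proof}
Put $s=N^{-1}\sqrt{\epsilon/|\alpha_1|}$. Replace the atom at $x_1$ by atoms of amplitude $\alpha_1/2$ at $x_1e^{\pm\imath s}$. This changes $m_k$ by $|\alpha_1|(1-\cos ks)\le\epsilon/2$ in modulus. Add atoms of amplitude $\epsilon/N$ at $M-n-1$ fixed points of the unit circle outside $\X$. The resulting measure has $M$ atoms, and the algorithm recovers it exactly from its moments.
\end{proof}

Our results show that such perturbations are rare, uniformly in $M$.

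\section{Main results}\label{sec:main}

Unless stated otherwise, from now on $\X$ is $\ell$-regular and the noise is random of level $\epsilon$. For $Y\subseteq\X$ and $w\notin Y$ put
\[
\kappa_Y(w)=\prod_{x\in Y}\max\Bigl(1,\frac1{N|w-x|}\Bigr),\qquad \kappa(w)=\kappa_\X(w),\qquad \kappa_j=\kappa_{\X\setminus\{x_j\}}(x_j).
\]
At most $\ell$ factors in each product differ from $1$. The local separation and the two error scales are
\[
\delta_j=\min\Bigl(\frac1N,\ \min_{i\ne j}|x_i-x_j|\Bigr),\qquad
\rho_j=\frac{\kappa_j^2\,\epsilon}{N|\alpha_j|},\qquad
\tau_j=\frac{\kappa_j^2\,\epsilon}{N\delta_j}.
\]
We write $i\sim j$ if $|x_i-x_j|\le3/N$. This includes $i=j$.

\begin{thm}\label{thm:nodes}
For every $j$ and every $t>0$ with $t\rho_j\le1/N$,
\[
\PP\bigl(|\tilde x_j-x_j|>t\rho_j\bigr)\le\frac C{t^2}.
\]
\end{thm}

\begin{thm}\label{thm:amplitudes}
Fix $j$ and $t\ge1$, and suppose that $t^2\rho_i\le\delta_i$ for all $i\sim j$. Then
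\[
\PP\bigl(|\tilde\alpha_j-\alpha_j|>t^2\tau_j\bigr)\le\frac C{t^2}.
\]
\end{thm}

The constant $C$ is independent of $N$, $n$, $\epsilon$, the nodes and the amplitudes.

To use these estimates one must recognize the pairs $(\tilde x_j,\tilde\alpha_j)$ in the output. Let $L_i(z)=q(z)/((z-z_i)q'(z_i))$ be the Lagrange polynomials of the output nodes. Define the \emph{score}
\begin{equation}\label{eq:score}
\score(z_i)=\frac{|\beta_i|}{\sum_\omega|L_i(\omega)|\,\br{\omega-z_i}^{-2}}\qquad\text{if }\bigl||z_i|-1\bigr|\le\frac1N,
\end{equation}
and $\score(z_i)=0$ otherwise. All the scores can be computed from the output in $O(N^2)$ operations.

\begin{thm}\label{thm:selection}
There is a constant $C_1=C_1(\ell)$ with the following property. Let $t\ge1$ and $\epsilon_\infty>0$, and suppose that
\[
t^2\rho_j\le\delta_j\quad\text{and}\quad 2C_1t^{\ell+1}\kappa_j\,\epsilon_\infty<|\alpha_j|\qquad\text{for all }j.
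\]
Then, with probability at least $1-Cnt^{-2}-\PP(\max_\omega|\xi_\omega|>\epsilon_\infty)$, the points $\tilde x_1,\dots,\tilde x_n$ are distinct and are exactly the output nodes with score greater than $C_1t^\ell\epsilon_\infty$. In particular they have the $n$ highest scores.
\end{thm}

In model (B) we take $\epsilon_\infty=2\epsilon$, and the last probability is zero. In model (G) it is at most $\eta$ for $\epsilon_\infty=\epsilon\sqrt{\log(N/\eta)}$. This logarithm enters only the condition for detection, and not the error bounds.

For clustered configurations the theorems take the following form.

\begin{cor}\label{cor:clusters}
Suppose that $|\alpha_j|\ge1$ for all $j$, and that $\X$ is partitioned into clusters at mutual distances greater than $3/N$. For a cluster $\Cl$ of size $\ell_\Cl$ put $\srf_\Cl=\max_{x_i\in\Cl}(N\delta_i)^{-1}$, which equals $1$ for an isolated node. Let $t\ge1$.
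\begin{enumerate}
\item If $x_j\in\Cl$ and $\epsilon\le t^{-2}\,\srf_\Cl^{1-2\ell_\Cl}$, then with probability at least $1-Ct^{-2}$
\begin{equation}\label{eq:cluster-rates}
|\tilde x_j-x_j|\le t\,\srf_\Cl^{2\ell_\Cl-2}\,\frac\epsilon N,\qquad
|\tilde\alpha_j-\alpha_j|\le t^2\,\srf_\Cl^{2\ell_\Cl-1}\,\epsilon .
\end{equation}
\item In model {\rm(B)}, suppose that $\epsilon\le c\,t^{-\ell-1}\srf_\Cl^{1-2\ell_\Cl}$ for every cluster. Then with probability at least $1-Cnt^{-2}$ the $n$ output pairs of highest score are the $(\tilde x_j,\tilde\alpha_j)$, and all of them satisfy \eqref{eq:cluster-rates}.
\end{enumerate}
\end{cor}

\begin{proof}
For $x_j\in\Cl$ we have $\kappa_j\le\srf_\Cl^{\ell_\Cl-1}$ and $N\delta_j\ge1/\srf_\Cl$, and $i\sim j$ implies $x_i\in\Cl$. Substitute these in Theorems \ref{thm:nodes}--\ref{thm:selection} and take a union bound.
\end{proof}

By Proposition \ref{prop:lower}, for a fixed confidence level the rates \eqref{eq:cluster-rates} and the threshold in (1) are optimal in $N$, $\srf_\Cl$ and $\epsilon$, in both models.

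\begin{remark}\label{rem:tail}
The exponent $2$ in Theorem \ref{thm:nodes} cannot be increased. Take model (G) with $n=1$, $M=2$ and $x_1=\alpha_1=1$. Put $c_k=\epsilon^{-1}\sum_\omega\xi_\omega(\omega-1)^k$. The vector $(c_0,\dots,c_3)$ has a nondegenerate complex Gaussian law which does not depend on $\epsilon$. By \eqref{eq:orth}, $q(1+u)$ is proportional to
\[
\det\begin{bmatrix}1&u&u^2\\1+\epsilon c_0&\epsilon c_1&\epsilon c_2\\c_1&c_2&c_3\end{bmatrix}.
\]
Hence $(\tilde x_1-1)/\epsilon$ converges in law to $c_1-c_2^2/c_3$ as $\epsilon\to0$. For $t\geq1$ this limit exceeds $t$ in modulus with probability $\gtrsim t^{-2}$.
\end{remark}

If there are no spare nodes, no randomness is needed.

\begin{prop}\label{prop:square}
Let $M=n=\ell$, and let the noise be deterministic with $|e_k|\le\epsilon$. If $\rho_j\le c\,\delta_j$ for all $j$, then Algorithm \ref{alg:prony} is well defined, $|\tilde x_j-x_j|\lesssim\rho_j$ and $|\tilde\alpha_j-\alpha_j|\lesssim\tau_j$. The constants depend only on $n$.
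\end{prop}

For clustered configurations this is \cite[Theorems 2 and 3]{KDB}. A short proof is given in Appendix \ref{app:square}.

\subsection{Proof outline}
The analysis in \cite{KDB} compares $q$ with the noiseless Prony polynomial and applies Rouch\'e's theorem. For $M>n$ the noiseless Hankel matrix is singular, so there is no polynomial to compare with. We estimate the ratios $q(z)/q(w)$ instead, for fixed points $w$ near a node.

By \eqref{eq:dft}, the noise adds $N$ independent terms of rank one to the Hankel pencil. This gives a bound on the resolvent of the pencil which does not depend on the signal. The ratio $q(\omega)/q(w)$ has an exact expression in terms of this resolvent and any polynomial $h$ of degree at most $M$ with $h|_\X=0$ and $h(w)=1$. If $h$ is concentrated near $w$, the sums over $\UU$ are bounded uniformly in $N$.

For $|w-x_j|\asymp r$ we find that $q(x_j)/q(w)$ is typically of size at most $\rho_j/r$. If $q$ had no root near $x_j$, the mean of this ratio over a circle around $x_j$ would be $1$. This proves Theorem \ref{thm:nodes}. The sum of the amplitudes inside a circle, the number of roots inside it, and the corresponding Lagrange polynomials are all contour integrals of such ratios. This gives Theorems \ref{thm:amplitudes} and \ref{thm:selection}.

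\section{Preliminary results}\label{sec:prelim}

The ratios above may have infinite variance, so we use the weak $L^2$ norm
\[
\wn Z=\sup_{E:\ \PP(E)>0}\PP(E)^{-1/2}\,\EE\bigl[|Z|\mathbf 1_E\bigr].
\]
It is monotone in $|Z|$ and is at most $(\EE|Z|^2)^{1/2}$. By Tonelli's theorem it satisfies the triangle inequality for sums and for integrals. Taking $E=\{|Z|\ge s\}$ gives
\begin{equation}\label{eq:cheb}
\PP(|Z|\ge s)\le\wn Z^2/s^2 .
\end{equation}
Conversely, if $\PP(|Z|>s)\le K^2/s^2$ for all $s>0$, then $\wn Z\le2K$, because $\int_0^\infty\min(\PP(E),K^2s^{-2})\,ds=2K\,\PP(E)^{1/2}$.

The first lemma is a complex version of the a priori bound in \cite{AM}.

\begin{lem}\label{lem:resolvent}
Let $K$ be a complex symmetric matrix and let $v_1,v_2$ be complex vectors. Let $\zeta_1,\zeta_2$ be independent, with densities bounded by $Ae^{-|\zeta|}$. Suppose that $K(\zeta)=K+\zeta_1v_1v_1^\top+\zeta_2v_2v_2^\top$ is invertible for some value of $(\zeta_1,\zeta_2)$. Then it is invertible almost surely, and
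\[
\wn{(1+|\zeta_a|)(1+|\zeta_b|)\,v_a^\top K(\zeta)^{-1}v_b}\lesssim1,\qquad a,b\in\{1,2\},
\]
with a constant depending only on $A$.
\end{lem}

\begin{proof}
See Appendix \ref{app:resolvent}.
\end{proof}

\begin{lem}\label{lem:local}
Let $Y\subseteq\X$, and let $w\notin Y$ satisfy $\bigl||w|-1\bigr|\le3/N$. There is a polynomial $h=h_{Y,w}$ of degree at most $\max(|Y|,M-1)$ such that $h|_Y=0$, $h(w)=1$, and
\[
|h(z)|\lesssim\kappa_Y(w)\,\br{z-w}^{-2}\qquad\text{for }|z|\le1+3/N,
\]
with a constant depending only on $\ell$.
\end{lem}

\begin{proof}
See Appendix \ref{app:local}.
\end{proof}

Next we choose the contours. Put $c_0=1/(8\ell+8)$.

\begin{lem}\label{lem:circle}
For every $j$ and every $0<r\le1/N$ there is a deterministic circle $\Gamma(j,r)$, with center $x_j$ and radius in $[r/2,r]$, whose distance from $\X\cup\UU$ is at least $c_0r$. For all $w\in\Gamma(j,r)$ and $\omega\in\UU$,
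\begin{align}
\kappa(w)&\lesssim\frac{\kappa_j}{Nr},\label{eq:kappa}\\
|h_{\X,w}(\omega)|&\lesssim\kappa(w)\,N|\omega-w|\,\br{\omega-w}^{-3}.\label{eq:h}
\end{align}
\end{lem}

\begin{proof}
At most $\ell+1$ points of $\X\cup\UU$ lie within $3r/2$ of $x_j$. Each of them excludes an interval of radii of length $2c_0r$, and the other points exclude none. The excluded length is at most $r/4$, so a suitable radius exists.

For $w\in\Gamma(j,r)$ and $y\in\X\cup\UU$ we have
\begin{equation}\label{eq:compare}
|y-x_j|\le|y-w|+r\le(1+c_0^{-1})|y-w| .
\end{equation}
At most $\ell$ factors of $\kappa(w)$ differ from $1$. The factor belonging to $x_j$ is at most $2/(Nr)$, and \eqref{eq:compare} bounds the others by constant multiples of the factors of $\kappa_j$. This gives \eqref{eq:kappa}.

For $|\omega-w|\ge1/N$, \eqref{eq:h} follows from Lemma \ref{lem:local}. For the remaining $\omega$, note that $h_{\X,w}$ vanishes at $x_j$ and is $O(\kappa(w))$ on $|z|\le1+3/N$. Schwarz's lemma on the disc $|z-x_j|\le3/N$ gives $|h_{\X,w}(\omega)|\lesssim\kappa(w)N|\omega-x_j|$. Now apply \eqref{eq:compare}.
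\end{proof}

We can now prove the key estimate. Put $\chi_\omega=1+|\xi_\omega|/\epsilon$, so that $|\xi_\omega|\le\epsilon\chi_\omega$ and $\wn{\chi_\omega}\lesssim1$.

\begin{thm}\label{thm:ratio}
Let $0<r\le1/N$ and $w\in\Gamma(j,r)$. Then
\begin{align}
\wn{\chi_\omega\,q(\omega)/q(w)}&\lesssim\kappa(w)\,\br{\omega-w}^{1/2}&&\text{for }\omega\in\UU,\label{eq:ratio-grid}\\
\wn{q(z)/q(w)}&\lesssim\kappa(w)&&\text{for }|z-x_j|\le3/N,\label{eq:ratio-near}\\
\wn{q(x_i)/q(w)}&\lesssim\kappa(w)\,\kappa_i\,\epsilon/|\alpha_i|&&\text{for }i\sim j.\label{eq:ratio-node}
\end{align}
\end{thm}

\begin{proof}
Let $v(z)=(1,z,\dots,z^{M-1})^\top$. The Hankel pencil at $w$ is the symmetric matrix
\[
B=\int(z-w)\,v(z)v(z)^\top d\nu(z)=\sum_{i=1}^n\alpha_i(x_i-w)v(x_i)v(x_i)^\top+\sum_\omega\xi_\omega(\omega-w)v(\omega)v(\omega)^\top .
\]
By \eqref{eq:quad} it also equals $\sum_i\beta_i(z_i-w)v(z_i)v(z_i)^\top$, so it is almost surely invertible. Put $G(\omega,\omega')=v(\omega)^\top B^{-1}v(\omega')$.

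Take two distinct points $\omega_1,\omega_2\in\UU$ and condition on all the other $\xi_\omega$. By Fubini's theorem, for almost every value of these, Lemma \ref{lem:resolvent} applies with $\zeta_a=\xi_{\omega_a}/\epsilon$ and $v_a=(\epsilon(\omega_a-w))^{1/2}v(\omega_a)$. The resulting tail bounds are uniform, so they persist after averaging over the conditioning. Thus for all $\omega,\omega'\in\UU$, equal or not,
\begin{equation}\label{eq:green}
\wn{\chi_\omega\chi_{\omega'}G(\omega,\omega')}\lesssim\epsilon^{-1}|\omega-w|^{-1/2}|\omega'-w|^{-1/2}.
\end{equation}

Let $h=h_{\X,w}$, which has degree at most $M$. Since $h(w)=1$,
\[
u(z)=\frac{h(z)-q(z)/q(w)}{z-w}
\]
is a polynomial of degree at most $M-1$. Write $u(z)=v(z)^\top\mathbf u$. By \eqref{eq:orth} and $h|_\X=0$,
\[
B\mathbf u=\int\Bigl(h-\frac q{q(w)}\Bigr)v\,d\nu=\sum_{\omega'}\xi_{\omega'}h(\omega')v(\omega').
\]
Multiplying by $v(\omega)^\top B^{-1}$ gives the identity
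\begin{equation}\label{eq:identity}
\frac{q(\omega)}{q(w)}=h(\omega)-(\omega-w)\sum_{\omega'}G(\omega,\omega')\,\xi_{\omega'}\,h(\omega').
\end{equation}
By \eqref{eq:green} and the triangle inequality,
\[
\wn{\chi_\omega\frac{q(\omega)}{q(w)}}\lesssim|h(\omega)|+(N|\omega-w|)^{1/2}\sum_{\omega'}\frac{|h(\omega')|}{(N|\omega'-w|)^{1/2}} .
\]
By \eqref{eq:h} and \eqref{eq:sum}, both $|h(\omega)|$ and the last sum are $O(\kappa(w))$. This proves \eqref{eq:ratio-grid}.

For \eqref{eq:ratio-near}, let $g=h_{\emptyset,z}$. The polynomial $qg$ has degree at most $N-1$, so interpolation on $\UU$ gives
\[
q(z)=\sum_\omega q(\omega)g(\omega)\cdot\frac1N\sum_{k=0}^{N-1}(z/\omega)^k .
\]
The last factor has modulus at most $e^3$. Since $|z-w|\le4/N$, we have $|g(\omega)|\lesssim\br{\omega-w}^{-2}$. Divide by $q(w)$ and use \eqref{eq:ratio-grid} and \eqref{eq:sum}.

For \eqref{eq:ratio-node}, let $g=h_{\X\setminus\{x_i\},x_i}$, which has degree at most $M-1$. By \eqref{eq:orth},
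\begin{equation}\label{eq:qnode}
\alpha_i\,q(x_i)=-\sum_\omega\xi_\omega\,q(\omega)\,g(\omega).
\end{equation}
Here $|g(\omega)|\lesssim\kappa_i\br{\omega-w}^{-2}$, because $|x_i-w|\le4/N$. Divide by $\alpha_iq(w)$ and use \eqref{eq:ratio-grid} and \eqref{eq:sum} again.
\end{proof}

\section{Proof of Theorem \ref{thm:nodes}}\label{sec:nodes}

Put $r=t\rho_j\le1/N$ and $\Gamma=\Gamma(j,r)$. Let $Z$ be the mean of $q(x_j)/q(w)$ over $w\in\Gamma$ with respect to arc length. By \eqref{eq:ratio-node} and \eqref{eq:kappa},
\[
\wn Z\lesssim\frac{\kappa_j}{Nr}\cdot\frac{\kappa_j\,\epsilon}{|\alpha_j|}=\frac{\rho_j}r=\frac1t .
\]
If $|\tilde x_j-x_j|>r$, then $1/q$ is holomorphic near the closed disc bounded by $\Gamma$, and the mean value property gives $Z=1$. By \eqref{eq:cheb}, this has probability $O(t^{-2})$. \qed

\section{Proof of Theorem \ref{thm:amplitudes}}\label{sec:amplitudes}

We first estimate the total amplitude inside a circle, and then the number of roots inside it. Neither estimate requires the noise to be small. For a circle $\Gamma$ bounding an open disc $D$, put
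\[
S(\Gamma)=\sum_{z_i\in D}\beta_i-\sum_{x_i\in D}\alpha_i,\qquad
\Nn(\Gamma)=\#\{i:z_i\in D\}-\#\{i:x_i\in D\}.
\]

\begin{prop}\label{prop:mass}
For $0<r\le1/N$ and $\Gamma=\Gamma(j,r)$ we have $\wn{S(\Gamma)}\lesssim\kappa_j^2\,\epsilon/(Nr)$.
\end{prop}

\begin{proof}
We use a weighted form of the classical remainder formula for Pad\'e approximants. Fix $w\in\Gamma$ and let $h=h_{\X,w}$. The function
\[
f(z)=\frac{1-q(z)h(z)/q(w)}{w-z}
\]
is a polynomial of degree at most $N-1$, and $f(z_i)=1/(w-z_i)$. By \eqref{eq:quad} and $h|_\X=0$,
\[
R(w):=\int\frac{d\nu(z)}{w-z}-\sum_{i=1}^M\frac{\beta_i}{w-z_i}=\sum_\omega\xi_\omega\,\frac{q(\omega)}{q(w)}\,\frac{h(\omega)}{w-\omega}.
\]
By \eqref{eq:ratio-grid}, \eqref{eq:h}, \eqref{eq:sum} and \eqref{eq:kappa},
\[
\wn{R(w)}\lesssim\epsilon N\kappa(w)^2\sum_\omega\br{\omega-w}^{-5/2}\lesssim\frac{\kappa_j^2\,\epsilon}{Nr^2}.
\]
The residue theorem gives
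\[
S(\Gamma)=\sum_{\omega\in D}\xi_\omega-\frac1{2\pi\imath}\oint_\Gamma R(w)\,dw .
\]
The integral has norm $O(\kappa_j^2\epsilon/(Nr))$. The sum has at most one term, so its norm is $O(\epsilon)$, and $\epsilon\le\kappa_j^2\epsilon/(Nr)$.
\end{proof}

\begin{prop}\label{prop:count}
For $0<r\le1/N$ and $\Gamma=\Gamma(j,r)$ we have
\[
\wn{\Nn(\Gamma)}\lesssim Nr+r\sum_{i\sim j}\frac{\rho_i}{\dist(x_i,\Gamma)^2}.
\]
\end{prop}

\begin{proof}
As in Lemma \ref{lem:circle}, choose a circle $\Gamma^*$ with center $x_j$ and radius in $[2/N,3/N]$ at distance $\gtrsim1/N$ from $\X$. Let $Y$ be the set of nodes inside $\Gamma^*$, so that $|Y|\le\ell$. Put $p(z)=\prod_{x\in Y}N(z-x)$. For $w\in\Gamma$, every node at distance less than $1/N$ from $w$ belongs to $Y$. Hence
\[
|p(z)|\gtrsim1\quad(z\in\Gamma^*),\qquad |p(w)|\lesssim\frac1{\kappa(w)}\quad(w\in\Gamma),\qquad |p'(x_i)|\ge\frac N{\kappa_i}\quad(x_i\in Y).
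\]
Apply the residue theorem to $q(z)/(p(z)(z-w)^2)$ on $\Gamma^*$, and multiply by $p(w)/q(w)$. The result is
\[
\frac{q'(w)}{q(w)}-\frac{p'(w)}{p(w)}
=\frac{p(w)}{2\pi\imath}\oint_{\Gamma^*}\frac{q(z)}{q(w)}\,\frac{dz}{p(z)(z-w)^2}
-\sum_{x_i\in Y}\frac{q(x_i)}{q(w)}\,\frac{p(w)}{p'(x_i)(x_i-w)^2}.
\]
On $\Gamma^*$ we have $|z-w|\ge1/N$, so by \eqref{eq:ratio-near} the first term has norm $O(N)$. By \eqref{eq:ratio-node}, the summand with index $i$ has norm $O(\rho_i/|x_i-w|^2)$. Integrate over $w\in\Gamma$. By the argument principle, the left side integrates to $2\pi\imath\,\Nn(\Gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:amplitudes}]
Put $r_j=c_0\delta_j/(2t)$ and $\Gamma_j=\Gamma(j,r_j)$. The only node inside $\Gamma_j$ is $x_j$. We bound the terms in Proposition \ref{prop:count}. First, $Nr_j\le1/t$. The term $i=j$ is at most $4\rho_j/r_j\lesssim1/t$. For $i\ne j$ we have $\dist(x_i,\Gamma_j)^2\ge|x_i-x_j|^2/4\ge\delta_i\delta_j/4$, so the corresponding term is at most $4(r_j/\delta_j)(\rho_i/\delta_i)\lesssim1/t$. There are at most $\ell$ terms. Together with Proposition \ref{prop:mass}, this gives
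\[
\wn{\Nn(\Gamma_j)}\lesssim1/t,\qquad\wn{S(\Gamma_j)}\lesssim t\tau_j .
\]
Since $\Nn(\Gamma_j)$ is an integer, \eqref{eq:cheb} shows that with probability at least $1-Ct^{-2}$,
\begin{equation}\label{eq:good}
\Nn(\Gamma_j)=0\quad\text{and}\quad|S(\Gamma_j)|\le t^2\tau_j/2 .
\end{equation}
On this event exactly one root lies inside $\Gamma_j$. That root is $\tilde x_j$, and so $S(\Gamma_j)=\tilde\alpha_j-\alpha_j$.
\end{proof}

\section{Proof of Theorem \ref{thm:selection}}\label{sec:selection}

An output node can have a high score only if it is close to a true node. This part of the argument is deterministic.

\begin{lem}\label{lem:score}
There is $C_2=C_2(\ell)$ such that $\score(z_i)\le C_2\,\kappa(z_i)\max_\omega|\xi_\omega|$ for every output node $z_i\notin\X$.
\end{lem}

\begin{proof}
We may assume $\bigl||z_i|-1\bigr|\le1/N$. Let $h=h_{\X,z_i}$. The polynomial $L_ih$ has degree at most $N-1$, so \eqref{eq:quad} gives
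\[
\beta_i=\int L_ih\,d\nu=\sum_\omega\xi_\omega L_i(\omega)h(\omega).
\]
Insert the bound of Lemma \ref{lem:local} and compare with \eqref{eq:score}.
\end{proof}

For the true nodes we need to bound the denominator in \eqref{eq:score}.

\begin{lem}\label{lem:lagrange}
Let $0<r\le1/N$, and let $F$ be the sum of the polynomials $L_i$ over the roots $z_i$ inside $\Gamma=\Gamma(j,r)$. Then $\wn{F(\omega)}\lesssim\kappa_j$ for all $\omega\in\UU$.
\end{lem}

\begin{proof}
For $w\in\Gamma$ consider the polynomial $\varphi_w(z)=(q(z)/q(w)-1)/(z-w)$. As a function of $w$, its only poles are the $z_i$, with residues $L_i(z)$. Thus
\[
F(\omega)=\frac1{2\pi\imath}\oint_\Gamma\varphi_w(\omega)\,dw .
\]
We claim that $\wn{\varphi_w(\omega)}\lesssim N\kappa(w)$. For $|\omega-w|\ge1/N$ this follows from \eqref{eq:ratio-grid}. By \eqref{eq:ratio-near}, the same bound holds for $\varphi_w(z)$ on the circle $|z-w|=2/N$, and Cauchy's formula extends it to $|\omega-w|<1/N$. By \eqref{eq:kappa}, it follows that $\wn{F(\omega)}\lesssim rN\cdot\kappa_j/(Nr)=\kappa_j$.
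\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:selection}]
Put $C_1=2^\ell C_2$. Let $\Gamma_j$ be the circle from the proof of Theorem \ref{thm:amplitudes}, and let $F_j$ be the corresponding polynomial in Lemma \ref{lem:lagrange}. Put also $\Gamma_j'=\Gamma(j,1/(Nt))$. Since $\rho_i\le1/(Nt^2)$ and $\dist(x_i,\Gamma'_j)\ge c_0/(Nt)$ for all $i$, Proposition \ref{prop:count} gives $\wn{\Nn(\Gamma_j')}\lesssim1/t$. By \eqref{eq:cheb}, Lemma \ref{lem:lagrange}, \eqref{eq:sum} and a union bound, the following hold with the stated probability: $\max_\omega|\xi_\omega|\le\epsilon_\infty$, and for every $j$ we have \eqref{eq:good},
\[
\Nn(\Gamma'_j)=0,\qquad\text{and}\qquad\sum_\omega|F_j(\omega)|\,\br{\omega-x_j}^{-2}\le t\kappa_j/4 .
\]
We work on this event.

Each $\tilde x_j$ is the only root inside $\Gamma_j$. These circles bound disjoint discs, so the $\tilde x_j$ are distinct, and $F_j$ is the Lagrange polynomial of $\tilde x_j$. Since $|\tilde x_j-x_j|\le1/N$, formula \eqref{eq:score} applies to $\tilde x_j$, and $\br{\omega-x_j}\le2\br{\omega-\tilde x_j}$. Its denominator is therefore at most $t\kappa_j$. Also $t^2\tau_j=|\alpha_j|t^2\rho_j/\delta_j\le|\alpha_j|$, so \eqref{eq:good} gives $|\tilde\alpha_j|\ge|\alpha_j|/2$. Hence
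\[
\score(\tilde x_j)\ge\frac{|\alpha_j|}{2t\kappa_j}>C_1t^\ell\epsilon_\infty .
\]

For all $i$ and $j$ we have $|\tilde x_i-x_i|\le c_0/(2Nt)<\dist(x_i,\Gamma_j')$. Thus $\tilde x_i$ lies inside $\Gamma'_j$ exactly when $x_i$ does. Since $\Nn(\Gamma'_j)=0$, no other root lies inside $\Gamma'_j$. Every root $z$ other than $\tilde x_1,\dots,\tilde x_n$ is therefore at distance at least $1/(2Nt)$ from $\X$, and so $\kappa(z)\le(2t)^\ell$. Lemma \ref{lem:score} gives $\score(z)\le C_1t^\ell\epsilon_\infty$.
\end{proof}

\appendix

\section{Proofs - Section \ref{sec:setup}}

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}
Put $\theta_j=2j\delta$ for $j=1,\dots,\ell$, and $s=\srf^{2\ell-2}\epsilon/N\le\delta$. Let $\mu^-$ have nodes $e^{\imath\theta_j}$ and let $\mu^+$ have nodes $e^{\imath(\theta_j+s)}$, with amplitudes
\[
\alpha_j^\pm=\delta^{2\ell-2}\prod_{i\ne j}\frac1{(\theta_j-\theta_i)(\theta_j-\theta_i\pm s)} .
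\]
These are positive and $\asymp1$. The $k$-th moment of $\mu^+-\mu^-$ is $s\delta^{2\ell-2}$ times the divided difference of $\theta\mapsto e^{\imath k\theta}$ at the $2\ell$ points $\theta_j,\theta_j+s$. By the Hermite--Genocchi formula, for $k<N$ its modulus is at most $s\delta^{2\ell-2}N^{2\ell-1}=\epsilon$. Corresponding nodes are $\asymp s$ apart, and
\[
\frac{\alpha^-_\ell}{\alpha^+_\ell}\ge\frac{2\delta+s}{2\delta-s}\ge1+\frac s\delta=1+\srf^{2\ell-1}\epsilon .
\]
In model (B) the two measures produce the same data for suitable $b_k$. In model (G) the Kullback--Leibler divergence between the two laws of the data is at most $N\epsilon^2/\sigma^2=1$. By Pinsker's inequality, the two error probabilities of any test add up to at least $1-1/\sqrt2>1/4$. \qed

\section{Proofs - Section \ref{sec:main}}

\subsection{Proof of Proposition \ref{prop:square}}\label{app:square}
Here $N=2n$ and $|\xi_\omega|\le\epsilon$. Let $q\ne0$ be any polynomial of degree at most $n$ satisfying \eqref{eq:orth}; one exists by counting dimensions. Normalize it by $\max_\UU|q|=1$, and let $a$ be its coefficient of $z^n$. With $p(z)=\prod_i(z-x_i)$ we have
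\[
q(z)=p(z)\Bigl(a+\sum_{i=1}^n\frac{a_i}{z-x_i}\Bigr),\qquad a_i=\frac{q(x_i)}{p'(x_i)} .
\]
By \eqref{eq:qnode}, $|q(x_i)|\lesssim\kappa_i\epsilon/|\alpha_i|$. Since $|p'(x_i)|\gtrsim1/\kappa_i$, we get $|a_i|\lesssim\rho_i$. Thus $|q-ap|\lesssim\sum_i\rho_i$ on $\UU$, which forces $|a|\gtrsim1$ if $c$ is small. So every nonzero solution of \eqref{eq:orth} has degree $n$, and the Hankel matrix is invertible.

If $|w-x_j|\le\delta_j/2$, then $|w-x_i|\ge\delta_i/2$ for $i\ne j$. Hence, for $C$ large and $c$ small,
\[
\sum_i\frac{|a_i|}{|w-x_i|}\le\frac{|a|}2\qquad\text{whenever }C\rho_j\le|w-x_j|\le\delta_j/2 ,
\]
and we may assume $C\rho_j\le\delta_j/4$. By Rouch\'e's theorem, $q$ has exactly one root within $\delta_j/2$ of $x_j$, and it lies within $C\rho_j$ of $x_j$. In particular the roots are simple. On $\Gamma(j,\delta_j/2)$ we have $|q(w)|\gtrsim|p(w)|\gtrsim1/\kappa(w)$. Therefore \eqref{eq:ratio-grid} holds there with the modulus in place of $\wn{\cdot}$. The proof of Proposition \ref{prop:mass} then gives $|\tilde\alpha_j-\alpha_j|\lesssim\tau_j$. \qed

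\section{Proofs - Section \ref{sec:prelim}}

\subsection{Proof of Lemma \ref{lem:resolvent}}\label{app:resolvent}
Let $g=[g_{ab}]$ be the symmetric $2\times2$ matrix with $g_{ab}=v_a^\top K(\zeta)^{-1}v_b$. Choose $\zeta^0$ such that $K(\zeta^0)$ is invertible, let $g^0$ be the value of $g$ there, and put $y_a=\zeta_a-\zeta_a^0$ and $d=\det g^0$. Define
\[
\Delta=\frac{\det K(\zeta)}{\det K(\zeta^0)}=\det\bigl(I+g^0\diag(y_1,y_2)\bigr)=1+g^0_{11}y_1+g^0_{22}y_2+d\,y_1y_2 .
\]
This polynomial is nonzero almost everywhere. The resolvent identity gives $g=(I+g^0\diag(y_1,y_2))^{-1}g^0$, that is,
\[
g_{11}=\frac{g^0_{11}+dy_2}\Delta=\frac{\partial_{y_1}\Delta}\Delta,\qquad
g_{22}=\frac{g^0_{22}+dy_1}\Delta=\frac{\partial_{y_2}\Delta}\Delta,\qquad
g_{12}=\frac{g^0_{12}}\Delta .
\]
We claim that for all $R,s>0$ and $a,b\in\{1,2\}$,
\begin{equation}\label{eq:volume}
\operatorname{vol}\bigl\{\zeta\in\CC^2:\ |\zeta_1|,|\zeta_2|\le R,\ |g_{ab}|>s\bigr\}\lesssim R^2/s^2 .
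\end{equation}
The polynomial $\Delta$ is affine in $\zeta_1$. So for almost every fixed $\zeta_2$, the function $g_{11}$ is either zero or of the form $1/(\zeta_1-\mathrm{const})$. It exceeds $s$ in modulus on a set of area at most $\pi/s^2$. This proves \eqref{eq:volume} for $g_{11}$, and likewise for $g_{22}$.

If $d=0$, then $\det g=0$, so $g_{12}^2=g_{11}g_{22}$ and \eqref{eq:volume} follows for $g_{12}$. If $d\ne0$, put $\eta_1=y_1+g^0_{22}/d$, $\eta_2=y_2+g^0_{11}/d$ and $\gamma=g^0_{12}/d$. Then $\Delta=d(\eta_1\eta_2-\gamma^2)$, and
\[
(g_{11},\,g_{22},\,g_{12})=\frac{(\eta_2,\,\eta_1,\,\gamma)}{\eta_1\eta_2-\gamma^2}.
\]
If $\max(|\eta_1|,|\eta_2|)\ge|\gamma|/2$, then $|g_{12}|\le2\max(|g_{11}|,|g_{22}|)$. Otherwise $|g_{12}|\le4/(3|\gamma|)\le1/|\eta_1|$. Since $\eta_1$ is a translate of $\zeta_1$, \eqref{eq:volume} follows in this case too.

For $R=1,2,\dots$, consider the shell $R-1\le\max(|\zeta_1|,|\zeta_2|)<R$. On it the joint density is at most $A^2e^{1-R}$, and $(1+|\zeta_a|)(1+|\zeta_b|)\le(1+R)^2$. By \eqref{eq:volume},
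\[
\PP\bigl((1+|\zeta_a|)(1+|\zeta_b|)|g_{ab}|>s\bigr)\lesssim\sum_{R\ge1}e^{-R}\,\frac{R^2(1+R)^4}{s^2}\lesssim\frac1{s^2}.
\]
This gives the bound on the weak $L^2$ norm. \qed

\subsection{Proof of Lemma \ref{lem:local}}\label{app:local}
If $N<1000\ell$, take $h(z)=\prod_{x\in Y}(z-x)/(w-x)$. In this case $N$, $|Y|$ and $\br{z-w}$ are bounded in terms of $\ell$, and the estimate follows.

Let $N\ge1000\ell$. Put $k=\lfloor N/(10\ell)\rfloor$ and $T=500\ell/N$, so that $kT\ge49$. For $\bigl||a|-1\bigr|\le3/N$ define
\[
\Phi_a(z)=\Bigl(\frac1k\sum_{s=0}^{k-1}(z/a)^s\Bigr)^2=\frac{a^2\,((z/a)^k-1)^2}{k^2(z-a)^2}.
\]
Then $\Phi_a(a)=1$. In the rest of the proof $|z|\le1+3/N$. For such $z$ we have $|z/a|^k\le e^{0.7}<2.02$, and hence
\begin{equation}\label{eq:fejer}
|\Phi_a(z)|\le\min\Bigl(5,\frac{10}{k^2|z-a|^2}\Bigr).
\end{equation}

Partition $Y$ into at most $\ell$ nonempty classes, each $T$-separated. Let $W$ be one of them, and let $b\in W$ be a point nearest to $z$. Then $|z-a|\ge|a-b|/2$ for all $a\in W$. A chord is at least $2/\pi$ times the shorter arc it subtends, so
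\[
\sum_{a\in W\setminus\{b\}}|a-b|^{-2}\le2\sum_{i\ge1}\Bigl(\frac{\pi}{2iT}\Bigr)^2\le\frac9{T^2}.
\]
Together with \eqref{eq:fejer}, this gives
\begin{equation}\label{eq:dominant}
\sum_{a\in W\setminus\{b\}}|\Phi_a(z)|\le\frac{360}{(kT)^2}\le\frac14 .
\end{equation}

Let $x\in W$ be a point nearest to $w$, and put $W'=W\setminus\{x\}$. The matrix $[\Phi_a(b)]_{b,a\in W'}$ has unit diagonal, and by \eqref{eq:dominant} its off-diagonal absolute row sums are at most $1/4$. So there are coefficients $|c_a|\le4/3$ such that
\[
g_W=1-\sum_{a\in W'}c_a\Phi_a
\]
vanishes on $W'$. By \eqref{eq:fejer} and \eqref{eq:dominant}, $|g_W(z)|\le8$ and $|g_W(w)|\ge2/3$.

It remains to produce a zero at $x$. Write $w/x=e^\lambda$ with $|\operatorname{Im}\lambda|\le\pi$, so that $0<|\lambda|\le4$. Put $k'=\max(1,\min(k,\lfloor1/|\lambda|\rfloor))$. Then $\frac12\min(1,k|\lambda|)\le|k'\lambda|\le4$. Since $|e^u-1|\asymp|u|$ for $|u|\le4$, we obtain
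\[
|w^{k'}-x^{k'}|\gtrsim\min(1,N|w-x|).
\]
The polynomial
\[
f_W(z)=\frac{g_W(z)}{g_W(w)}\cdot\frac{z^{k'}-x^{k'}}{w^{k'}-x^{k'}}
\]
has degree less than $3k$, vanishes on $W$, equals $1$ at $w$, and satisfies $|f_W(z)|\lesssim\kappa_W(w)$.

Finally put $h=\Phi_w\prod_Wf_W$, the product being over the classes. Its degree is less than $(3\ell+2)k\le M$, it vanishes on $Y$, and $h(w)=1$. By \eqref{eq:fejer}, $|h(z)|\lesssim\kappa_Y(w)\br{z-w}^{-2}$. \qed

\end{document}
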